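\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,bm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{remark}{Remark}
\newtheorem{assumption}{Assumption}

\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cL}{\mathcal{L}^2}
\newcommand{\bx}{\bm{x}}
\newcommand{\bz}{\bm{z}}
\newcommand{\bc}{\bm{c}}
\newcommand{\bo}{\bm{\omega}}
\newcommand{\bt}{\bm{\theta}}
\newcommand{\bp}{\bm{\psi}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\inn}{\mathrm{in}}
\newcommand{\out}{\mathrm{out}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}

\begin{document}

\title{The Exact Learning-Curve Exponent of Diffusion Kernel LMS with Random Fourier Features in the Gaussian Model}
\author{Claude}
\date{Autonomous unpublished manuscript}
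\maketitle

\begin{abstract}
We prove matching upper and lower bounds for the diffusion kernel LMS with random Fourier features. The setting is that of Bouboulis, Chouvardas and Theodoridis: a Gaussian kernel, independent Gaussian inputs of fixed dimension, and a target that is a finite kernel expansion. Fix the network and a step size in $(0,1)$, and use $n^\gamma$ features, $0<\gamma\le1$. With probability tending to one, the target-dependent part of the mean-square error, averaged over iterations $n$ to $2n$, is $n^{-\beta(\gamma)+o(1)}$. The exponent is the same for every nonzero expansion, dimension and network. It equals $1+\gamma$ above a critical value of $\gamma$. Below that value it is smaller, and we compute it by solving an obstacle problem explicitly. With noisy data, the averaged estimate reaches the rate $n^{-1+o(1)}$ if and only if $\gamma\ge\gamma_*$, where $0<\gamma_*<1/2$. General random feature bounds ask for about $\sqrt n$ features at this rate. For the parameters of the first example in the original paper, $\gamma_*\approx0.14$.
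\end{abstract}

\section{Introduction}

\IEEEPARstart{K}{ernel} adaptive filters are hard to run over a network, because their estimates grow with the data and have to be exchanged at every iteration. Bouboulis, Chouvardas and Theodoridis \cite{BCT} resolved this by giving all nodes the same $D$ random Fourier features \cite{RR}. In their diffusion kernel LMS (RFF-DKLMS), the number $D$ fixes the memory, the arithmetic and the message length.

In this paper, we ask what accuracy a given $D$ buys. The analysis of \cite{BCT} compares the estimates with a Monte Carlo approximation of the target, whose squared error is of order $1/D$, and treats that error as negligible. Its convergence conditions involve the eigenvalues of the feature correlation matrix, which are shown to be positive. The actual error after $n$ iterations depends on how much of the target lies on eigenvalues below $1/n$. We determine the exponent of this quantity.

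Sufficient feature budgets have been studied in several works. For source exponent $r\in[1/2,1]$ and capacity exponent $b$, ridge regression attains the rate $n^{-2r/(2r+b)}$ with $n^{(1+b(2r-1))/(2r+b)}$ features, up to logarithms \cite{Rudi}. The same budget appears for stochastic gradient descent \cite{Carratino}, for decentralized gradient descent \cite{Richards}, and in the recent extension \cite{Wang}. In the model of \cite{BCT}, every $r<1$ and $b>0$ is admissible, so these budgets approach $\sqrt n$ as the rate approaches $1/n$. The lower bounds of \cite{Bach} concern a whole ball of functions, and those of \cite{Avron} concern spectral approximation on a specially constructed data set. Neither gives the error for a fixed target. Exact scaling laws are derived in \cite{Defilippis}, for power-law spectra and under a concentration assumption on the features. We know of no matching bounds for a fixed kernel expansion and ordinary Gaussian Fourier features.

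We give such bounds for $D=\lceil n^\gamma\rceil$, $0<\gamma\le1$, for Gaussian inputs of fixed dimension, a fixed network and a fixed step size in $(0,1)$. Theorem~\ref{thm:main} shows that there are two regimes. For large $\gamma$, sampling fluctuations dominate, and the target-dependent error is $(nD)^{-1+o(1)}$. For small $\gamma$, the error comes from frequencies larger than any that were drawn. The filter recovers these in part, by extrapolation, and we find the exact exponent of what remains. In both regimes the error is polynomially smaller than $1/D^2$ when $\gamma<1$. The lower bound holds for networks of any size. Theorem~\ref{thm:noise} deduces the exact feature exponent for noisy data.

Some of our tools are borrowed. Leverage functions for random features come from \cite{Bach,Avron}, and the observation that ordinary sampling misses high frequencies is central to \cite{Avron}. Weighted potential theory \cite{ST} was applied to the extrapolation of entire functions in \cite{BDM}. Building entire functions from an extremal subharmonic function is a standard device for Bergman kernels, e.g., \cite{Berman}. The energy inequality and the averaging argument for LMS follow \cite{CLW} and \cite{BM}.

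Section~\ref{sec:prelim} describes the model. Section~\ref{sec:main} defines the exponent and gives the main result, and Section~\ref{sec:noise} treats noisy data. Section~\ref{sec:concl} concludes, and the longer proofs are in the appendices. We write $L=\log n$. Constants $c,C>0$ may depend on all fixed parameters. An event holds \emph{with high probability} (w.h.p.) if its probability over the features tends to one. A bound containing $n^{o(1)}$ means that, for each $\epsilon>0$, it holds w.h.p.\ with a factor $n^{\pm\epsilon}$ in that place.

\section{Preliminaries}\label{sec:prelim}

\subsection{Diffusion KLMS with random Fourier features}

Let $\kappa(\bx,\bx')=e^{-\|\bx-\bx'\|^2/(2\sigma^2)}$ on $\R^d$. Draw $\bo_1,\dots,\bo_D$ from $\mathcal N(\bm0,\sigma^{-2}I_d)$ and $b_1,\dots,b_D$ uniformly from $[0,2\pi]$, all independently, and put
\[
\phi_j(\bx)=\sqrt2\cos(\bo_j^T\bx+b_j),\qquad
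\bz(\bx)=D^{-1/2}(\phi_1(\bx),\dots,\phi_D(\bx))^T .
\]
Note that $\|\bz\|^2\le2$. Each of $K$ nodes starts from $\bt_{k,0}=\bm0$. With $\bz_{k,i}=\bz(\bx_{k,i})$, it computes
\begin{equation}\label{eq:alg}
\bp_{k,i}=\sum_l a_{k,l}\bt_{l,i-1},\qquad
\bt_{k,i}=\bp_{k,i}+\mu\,(y_{k,i}-\bp_{k,i}^T\bz_{k,i})\,\bz_{k,i}.
\end{equation}
The first two assumptions below are those of \cite[Sec.~III-C]{BCT}.

\begin{assumption}
The data satisfy $y_{k,i}=f(\bx_{k,i})+\eta_{k,i}$, where $f=\sum_{m=1}^M a_m\kappa(\bc_m,\cdot)$ is fixed and nonzero. All inputs $\bx_{k,i}\sim\mathcal N(\bm0,\sigma_x^2I_d)$ and noise samples $\eta_{k,i}\sim\mathcal N(0,\sigma_\eta^2)$ are independent of one another and of the features.
\end{assumption}

\begin{assumption}
The matrix $A=(a_{k,l})$ is symmetric and doubly stochastic.
\end{assumption}

\begin{assumption}
For the horizon $n$, the number of features is $D=\lceil n^\gamma\rceil$, with $0<\gamma\le1$. All other parameters, including the step size $\mu\in(0,1)$, stay fixed as $n\to\infty$.
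\end{assumption}

The learning curve is $J_i=K^{-1}\sum_kE[(y_{k,i}-\bp_{k,i}^T\bz_{k,i})^2]$, where the expectation is conditional on the features. The recursion is linear in the outputs and the noise is centered. Hence
\[
J_i=J_i^0+\cE_i(f),
\]
where $J_i^0$ is the learning curve for the zero target, and $\cE_i(f)$ is the learning curve for the target $f$ without noise. We call $\cE_i(f)$ the \emph{target-dependent error}.

\subsection{Operators and transforms}

Rescale the inputs so that $\sigma_x=1$. The frequencies then have density
\[
p(\bo)=(2q/\pi)^{d/2}e^{-2q\|\bo\|^2},\qquad q=\sigma^2/(4\sigma_x^2).
\]
Let $\cL$ be the $L^2$ space of the input law, and define $Z:\R^D\to\cL$ by $Z\bt=\bt^T\bz(\cdot)$. The correlation matrix $R=Z^*Z$ has the same nonzero eigenvalues as
\[
T_D=ZZ^*=D^{-1}\textstyle\sum_j\phi_j\otimes\phi_j .
\]
Let $T$ be the expectation of $T_D$, and let $\Pi$ be the spectral projection of $T_D$ on $[0,1/n]$. For $\lambda>0$ we use the usual forms of the ridge value,
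\begin{equation}\label{eq:Q}
Q_\lambda(h)=\lambda\langle h,(T_D+\lambda)^{-1}h\rangle
=\min_{\bt}\{\|h-Z\bt\|^2+\lambda\|\bt\|^2\}
=\sup_{g\ne0}\frac{\lambda|\langle h,g\rangle|^2}{\langle g,(T_D+\lambda)g\rangle}.
\end{equation}
The supremum is the same over real or complex $g$, and $\sqrt{Q_\lambda}$ is a norm bounded by $\|\cdot\|$.

For $g\in\cL$, put $\hat g(\bo)=E[g(\bx)e^{\ii\bo^T\bx}]$. This function is entire, and Cauchy--Schwarz gives $|\hat g(\bo)|\le\|g\|e^{\|\im\bo\|^2}$. With $P(\bo)=\sum_ma_me^{\ii\bo^T\bc_m}$, we have
\begin{equation}\label{eq:f}
f(\bx)=\int_{\R^d}\overline{P(\bo)}\,e^{\ii\bo^T\bx}p(\bo)\,d\bo,\qquad
\langle g,Tg\rangle=\int_{\R^d}|\hat g|^2p .
\end{equation}
We need two classical facts.
\begin{itemize}
\item[(F1)] The map $g\mapsto\hat g$ is an isometry from complex $\cL$ onto the entire functions $h$ with finite squared norm $\pi^{-d}\int_{\C^d}|h|^2e^{-2\|\im\bo\|^2}$. It sends the orthonormal Hermite polynomial $H_{\bm j}$ to $(\ii\bo)^{\bm j}e^{-\bo^T\bo/2}/\sqrt{\bm j!}$. This is the Bargmann transform \cite{Bargmann}.
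\item[(F2)] The integral operator with kernel $e^{-\|\bo-\bo'\|^2/2}$ on $L^2(p)$ has eigenvalues $\tau_{\bm j}=(1-\rho)^d\rho^{|\bm j|}$, $\bm j\in\mathbb N_0^d$, for some $\rho\in(0,1)$. For its orthonormal eigenfunctions $e_{\bm j}$, the functions $e_{\bm j}\sqrt p$ are products of Hermite functions, up to a fixed dilation \cite[Sec.~4.3.1]{RW}.
\end{itemize}
If $Gg=\hat g\in L^2(p)$, then the operator in (F2) is $GG^*$, while $T=G^*G$. So $T$ has the eigenvalues $\tau_{\bm j}$, with unit eigenfunctions whose transforms are $\sqrt{\tau_{\bm j}}\,e_{\bm j}$.

\section{The Learning Curve of RFF-DKLMS}\label{sec:main}

\subsection{The exponent}

Put
\[
\ell_0=\operatorname{arsinh}\frac{\sigma}{2\sigma_x},\qquad
\gamma_c=\frac{\tanh\ell_0}{\ell_0}\in(0,1),
\]
so that $\sinh^2\ell_0=q$. For $\ell\ge\ell_0$, let $\Delta=\sinh^2\ell-q$, $t_1=1$, and $t_j=\Delta/(\sinh^2j\ell-q)$ for $j=3,5,\dots$. With all sums over odd $j\ge1$, define
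\begin{align*}
X(v)&=\sum t_j\cosh jv, &
F(v)&=2\sum t_j\sinh(j\ell)\sinh(j(\ell-v)),\\
w&=X(0), &
\Lambda&=\sum t_j^2\,(j\ell\sinh2j\ell-\sinh^2j\ell+q).
\end{align*}
Each nonzero term of $\Lambda$ is positive. Finally, let
\begin{equation}\label{eq:Psi}
\Gamma(\ell)=\frac{2qw^2}{\Lambda},\qquad
\Psi_\ell(r)=\frac1\Lambda\Big(4qX(r)^2+2\int_r^\ell F(v)X'(v)\,dv\Big),\quad 0\le r\le\ell .
\end{equation}
These formulas solve the following obstacle problem in the plane $\zeta=x+\ii y$.

\begin{lemma}\label{lem:U}
For each $\ell\ge\ell_0$ there is a continuous subharmonic function $U$ on $\C$, with $U(\bar\zeta)=U(\zeta)$, such that:
\begin{enumerate}
\item[(a)] $U\le y^2$, with equality outside a bounded set.
\item[(b)] $U(x)=qx^2-\Lambda/2$ for $|x|\le w$, and $U(x)=0$ for $x\ge X(\ell)$. In between, $U(X(r))=-\int_r^\ell FX'\,dv$.
\item[(c)] Let $V\le y^2$ be subharmonic on $\C$, with $V\le U+\delta$ on $[-w,w]$ for some $\delta\ge0$. Then $V\le U+\delta$ everywhere, and $V(X(r))\le U(X(r))+\delta(1-r/\ell)$ for $0\le r\le\ell$.
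\end{enumerate}
\end{lemma}

After scaling, $[-w,w]$ represents the band of sampled frequencies, and $U$ measures how large $\log|\hat g|$ can be for a function $g$ that is nearly orthogonal to all the features.

\begin{lemma}\label{lem:beta}
The map $\Gamma$ is a decreasing homeomorphism from $[\ell_0,\infty)$ onto $(0,\gamma_c]$. The function
\begin{equation}\label{eq:beta}
\beta(\gamma)=
\begin{cases}
\min_{0\le r\le\ell}\Psi_\ell(r),\quad \ell=\Gamma^{-1}(\gamma), & 0<\gamma\le\gamma_c,\\
1+\gamma, & \gamma_c\le\gamma\le1,
\end{cases}
\end{equation}
is well defined, continuous and nondecreasing. For $\gamma<\gamma_c$, we have $2\gamma<\beta(\gamma)<\Psi_\ell(0)=1+\gamma$. As $\gamma\to0$,
\[
\beta(\gamma)\sim\frac{\log(1+\sigma^2/\sigma_x^2)}{\log(1/\gamma)} .
\]
\end{lemma}

\begin{proof}[Proof of Lemmas \ref{lem:U} and \ref{lem:beta}]
See Appendix~\ref{app:U}.
\end{proof}

\subsection{Matching bounds}

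\begin{theorem}\label{thm:main}
Under Assumptions 1--3,
\[
\frac1n\sum_{i=n+1}^{2n}\cE_i(f)=n^{-\beta(\gamma)+o(1)} .
\]
Moreover, the lower bound $\cE_i(f)\ge n^{-\beta(\gamma)-o(1)}$ holds simultaneously for all $i\le2n$, all $K$ and $A$, and all step sizes in any fixed interval $(0,\mu_{\max}]$.
\end{theorem}

The proof rests on two statements about the features alone.

\begin{proposition}\label{pro:upper}
There is a nonrandom real $u\in\cL$, depending on $n$, such that $\|u\|\le L^{O(1)}$ and $\xi=f-T_Du$ satisfies $Q_{1/n}(\xi)\le n^{-\beta(\gamma)+o(1)}$.
\end{proposition}
\begin{proof}See Appendix~\ref{app:upper}.\end{proof}

\begin{proposition}\label{pro:lower}
$\|\Pi f\|^2\ge n^{-\beta(\gamma)-o(1)}$.
\end{proposition}
\begin{proof}See Appendix~\ref{app:lower}.\end{proof}

We also need a covariance bound. Underlined vectors stack the $K$ nodes. Put $\bm R=I_K\otimes R$ and
\[
\bm B_i=\operatorname{diag}_k(I-\mu\bz_{k,i}\bz_{k,i}^T)\,(A\otimes I),\qquad
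\bm B=E[\bm B_i]=A\otimes(I-\mu R),\qquad
\cF(Y)=E[\bm B_iY\bm B_i^T].
\]
Then $\|\bm B_i\|\le1$. The eigenvalues $\lambda_j$ of $R$ lie in $[0,2]$, so $|1-\mu\lambda_j|\le1-c\lambda_j$ with $c=\min(\mu,1-\mu)$. Therefore
\begin{equation}\label{eq:N}
\sum_j\sum_{m=0}^{n-1}\lambda_j|1-\mu\lambda_j|^m\le C\sum_j\min(1,n\lambda_j)\le L^{O(1)}\quad\text{w.h.p.}
\end{equation}
For the last step, let $\Pi_0$ project on the eigenfunctions of $T$ with $|\bm j|\le CL$. Then $\sum_j\min(1,n\lambda_j)\le\operatorname{rank}\Pi_0+n\tr((I-\Pi_0)T_D)$. By (F2), the second term has expectation $o(1)$ if $C$ is large.

\begin{lemma}\label{lem:cov}
Let $\bm C_i$ be the covariance of $\underline\bt_i$ for the zero target and $\sigma_\eta=1$. Then $\bm C_i\preceq c_0I$ with $c_0=\mu/(2-2\mu)$, and $\tr\bm C_n\le L^{O(1)}$ w.h.p.
\end{lemma}

\begin{proof}
We have $\bm C_0=0$, $\bm C_i=\cF(\bm C_{i-1})+\mu^2\bm R$ and $\cF(I)\preceq I-2\mu(1-\mu)\bm R$. The first claim follows by induction. Next, $\underline\bt_i-\bm B\underline\bt_{i-1}$ is a martingale difference whose $K$ blocks are conditionally independent. Since $\bp_{k,i}$ is independent of $\bz_{k,i}$ and has covariance at most $c_0I$, each block has covariance at most
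\[
\mu^2E[(1+(\bp_{k,i}^T\bz_{k,i})^2)\bz_{k,i}\bz_{k,i}^T]\preceq\mu^2(1+2c_0)R.
\]
Thus $\tr\bm C_n\le C\sum_{m<n}\tr(\bm B^m\bm R\bm B^m)$, and \eqref{eq:N} applies.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
By induction in \eqref{eq:alg}, all nodes have the same mean, and
\begin{equation}\label{eq:mean}
f-ZE[\bp_{k,i}]=(I-\mu T_D)^{i-1}f .
\end{equation}
Jensen's inequality gives $\cE_i(f)\ge(1-\mu_{\max}/n)^{4n}\|\Pi f\|^2$ for $i\le2n$ and large $n$. Proposition~\ref{pro:lower} now yields the lower bound.

For the upper bound, run \eqref{eq:alg} without noise on any target $h$, and fix $\bt^\circ\in\R^D$. At one node and one time, put $e=h(\bx)-\bp^T\bz$ and $e^\circ=h(\bx)-\bz^T\bt^\circ$. Then
\begin{align*}
\|\bt-\bt^\circ\|^2&=\|\bp-\bt^\circ\|^2-2\mu e(e-e^\circ)+\mu^2\|\bz\|^2e^2\\
&\le\|\bp-\bt^\circ\|^2-\mu(1-\mu)e^2+\frac{\mu}{1-\mu}(e^\circ)^2 .
\end{align*}
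The combination step does not increase $\|\underline\bt-\underline\bt^\circ\|$. Summing, we obtain
\begin{equation}\label{eq:energy}
\sum_{i=m+1}^{m+N}\cE_i(h)\le C\big(E\|\underline\bt_m-\underline\bt^\circ\|^2+N\|h-Z\bt^\circ\|^2\big).
\end{equation}
In particular, by \eqref{eq:Q},
\begin{equation}\label{eq:cumul}
\sum_{i=1}^{2n}\cE_i(h)\le Cn\,Q_{1/n}(h).
\end{equation}

By linearity, $\cE_i(f)\le2\cE_i(\xi)+2\cE_i(T_Du)$. Proposition~\ref{pro:upper} and \eqref{eq:cumul} give the required bound for $\xi$. For the target $T_Du$, take $\bt^\circ=Z^*u$, so that $T_Du=Z\bt^\circ$. The error $\bm d_i=\underline\bt_i-\underline\bt^\circ$ obeys $\bm d_i=\bm B_i\bm d_{i-1}$, and Cauchy--Schwarz gives $\bm d_0\bm d_0^T\preceq K\|u\|^2\bm R$. The sequence $\tr\cF^i(\bm R)$ is nonincreasing, and $\bm C_n=\mu^2\sum_{i<n}\cF^i(\bm R)$. Hence, w.h.p.,
\[
E\|\bm d_n\|^2\le K\|u\|^2\tr\cF^n(\bm R)\le\frac{K\|u\|^2\tr\bm C_n}{\mu^2n}\le\frac{L^{O(1)}}n .
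\]
By \eqref{eq:energy} with $m=N=n$, the average of $\cE_i(T_Du)$ over $n<i\le2n$ is at most $L^{O(1)}/n^2$. This suffices, since $\beta\le2$.
\end{proof}

\begin{remark}\label{rem:step}
By the law of large numbers, $\lambda_{\max}(R)\ge\langle1,T_D1\rangle\ge c$ w.h.p. The lower bound therefore covers the whole range $0<\mu<2/\lambda_{\max}(R)$ of \cite[Prop.~3]{BCT}. No step size in that range, and no amount of cooperation, improves the exponent.
\end{remark}

\section{Revisiting the Feature Budget with Noisy Data}\label{sec:noise}

With noise and a constant step size, it is customary to average the estimates over time. Let $\bar\bp_k=n^{-1}\sum_{i=1}^n\bp_{k,i}$, which costs no extra communication. Define
\[
\gamma_*=\min\{\gamma:\beta(\gamma)\ge1\}.
\]
Lemma~\ref{lem:beta} shows that $0<\gamma_*<\min(\gamma_c,1/2)$.

\begin{theorem}\label{thm:noise}
Under Assumptions 1--3, with $\sigma_\eta>0$,
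\[
\frac1K\sum_kE\|f-Z\bar\bp_k\|^2=n^{-\min(1,\beta(\gamma))+o(1)} .
\]
In particular, the rate is $n^{-1+o(1)}$ if and only if $\gamma\ge\gamma_*$.
\end{theorem}

\begin{proof}
The error is again the sum of the error without noise and the error for the zero target. By \eqref{eq:mean}, the first is at least $c\|\Pi f\|^2$. By convexity and \eqref{eq:cumul}, it is at most
\[
CQ_{1/n}(f)\le C\big(Q_{1/n}(\xi)+\|Z^*u\|^2/n\big)\le n^{-\min(1,\beta(\gamma))+o(1)}.
\]

It remains to show that the error for the zero target is $n^{-1+o(1)}$. In that case $E[\underline\bp_{i+m}\underline\bp_i^T]=\bm B^mE[\underline\bp_i\underline\bp_i^T]$, and the last factor has norm at most $c_0\sigma_\eta^2$ by Lemma~\ref{lem:cov}. So
\[
|E[\underline\bp_i^T\bm R\,\underline\bp_{i+m}]|\le C\sum_j\lambda_j|1-\mu\lambda_j|^m,
\]
and \eqref{eq:N} gives the upper bound $L^{O(1)}/n$.

For the lower bound, let $\bar\bp=K^{-1}\sum_k\bar\bp_k$. For $i<n$,
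\[
E[\bar\bp\mid\bx_{k,i},\eta_{k,i}]=\frac{\mu\,\eta_{k,i}}{nK}\sum_{m=0}^{n-i-1}(I-\mu R)^m\bz_{k,i}.
\]
These projections are centered and independent. Convexity and Bessel's inequality give
\[
\frac1K\sum_kE\|Z\bar\bp_k\|^2\ge\frac{\sigma_\eta^2}{n^2K}\sum_{i=1}^{n-1}\sum_j\big(1-(1-\mu\lambda_j)^{n-i}\big)^2\ge\frac{c\,\lambda_{\max}(R)^2}{n}.
\]
Remark~\ref{rem:step} completes the proof.
\end{proof}

\subsubsection*{Example}
Example 1 of \cite{BCT} has $\sigma=5$ and $\sigma_x=1$. Table~\ref{tab} lists rounded values of \eqref{eq:Psi}--\eqref{eq:beta} for this ratio. They give $\gamma_c\approx0.56$ and $\gamma_*\approx0.14$.

\begin{table}[h]
\caption{The exponent for $\sigma/\sigma_x=5$.}\label{tab}
\centering
\begin{tabular}{|c|c|c|c|c|c|c|}\hline
$\ell$ & 4 & 3 & 2.5 & 2.25 & 2 & $\ell_0\approx1.647$\\\hline
$\gamma$ & 0.0024 & 0.024 & 0.081 & 0.146 & 0.262 & 0.564\\\hline
$\beta(\gamma)$ & 0.47 & 0.67 & 0.86 & 1.01 & 1.20 & 1.56\\\hline
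\end{tabular}
\end{table}

\section{Conclusion}\label{sec:concl}

For the Gaussian model of \cite{BCT} and budgets $D=n^\gamma$ with $0<\gamma\le1$, we have found the exact exponent of the target-dependent error of RFF-DKLMS. It depends only on $\gamma$ and $\sigma/\sigma_x$. With noise and averaging, the feature exponent needed for the rate $n^{-1+o(1)}$ is positive and strictly below $1/2$. The results are asymptotic, and the factors $n^{o(1)}$ depend on the dimension and the target. The lower bounds concern the LMS recursion with ordinary Gaussian sampling of the frequencies. They do not cover second-order methods or other sampling laws.

\appendices

\section{Proof of Lemmas \ref{lem:U} and \ref{lem:beta}}\label{app:U}

\subsection{Proof of Lemma \ref{lem:U}}

Write $v=r+\ii\vartheta$ and $\mathcal R=\{0<r<\ell,\ 0<\vartheta<\pi\}$. The series for $X$ converges when $|r|<2\ell$, and that for $F$ when $0<r<2\ell$. Using $t_j\sinh^2j\ell=\Delta+qt_j$ and $\sum2e^{-jv}=1/\sinh v$, we find
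\begin{equation}\label{eq:F}
F(v)=2qX(v)+\frac{\Delta}{\sinh v}-\sum t_j(1+2q-e^{-2j\ell})\sinh jv .
\end{equation}
Since $X'$ vanishes on $\ii\pi\mathbb Z$, the product $FX'$ is holomorphic for $|r|<2\ell$.

\emph{Two inequalities.} If $s_1>s_3\ge s_5\ge\cdots\to0$, then $\sum s_j\sin j\vartheta>0$ on $(0,\pi)$. This follows by summation by parts, because the first $m$ odd sines sum to $\sin^2(m\vartheta)/\sin\vartheta$. Direct expansion gives
\begin{align*}
\im X'&=\sum(\Delta+qt_j)\,\frac{j}{\sinh j\ell}\,\coth(j\ell)\,\frac{\cosh jr}{\cosh j\ell}\,\sin j\vartheta,\\
-\im F-2\im X&=2\sum(\Delta+qt_j)\coth(j\ell)\,\frac{\sinh j(\ell-r)}{\sinh j\ell}\,\sin j\vartheta .
\end{align*}
Every factor in the coefficients is nonnegative and nonincreasing in $j$, and $\coth j\ell$ decreases strictly. Hence, for $0<\vartheta<\pi$,
\begin{equation}\label{eq:signs}
\im X'>0\quad(0\le r\le\ell),\qquad -\im F>2\im X\quad(0<r<\ell).
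\end{equation}

\emph{The domain.} As $\mathcal R$ is convex and $\im X'>0$, the map $X$ is injective on $\mathcal R$. Also $\partial_r\im X=-\partial_\vartheta\re X=\im X'>0$. The side $r=0$ is therefore mapped monotonically onto $[-w,w]$, and the sides $\vartheta=0,\pi$ onto $\pm[w,X(\ell)]$. The side $r=\ell$ is mapped onto the graph of a positive function over $(-X(\ell),X(\ell))$. So $X$ maps $\overline{\mathcal R}$ homeomorphically onto the closed region under this graph. Let $O$ be the interior of the union of that region and its mirror image. By reflection, $e^v\mapsto X(v)$ maps the annulus $1<|e^v|<e^\ell$ conformally onto $O\setminus[-w,w]$.

\emph{The function.} Let $\tilde U(v)=\re\int_\ell^vFX'$. It is even and $\pi$-periodic in $\vartheta$. Define $U(X(v))=\tilde U(v)$ on $\overline O$, and $U=y^2$ elsewhere. On $O\setminus[-w,w]$, the function $U$ is harmonic and $U_x-\ii U_y=F$.

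On $r=\ell$, the series give $F=-2\ii\im X$. So $U=y^2$ and $\nabla U=\nabla y^2$ on the smooth curve $\partial O$, and $U$ is $C^1$ and subharmonic across it.

On $r=0$, both $F-2qX$ and $X'$ are purely imaginary, by \eqref{eq:F}. Hence $U-qx^2$ is constant on $[-w,w]$. To find the constant, average over $\vartheta$. The mean of $\partial_r\tilde U=\re FX'$ is $\frac12\sum jt_j^2\sinh2j\ell$ for every $r$. The mean of $\tilde U$ at $r=\ell$ is $\frac12\sum t_j^2\sinh^2j\ell$, and the mean of $qX^2$ at $r=0$ is $\frac q2\sum t_j^2$. The constant is thus $-\Lambda/2$, which proves (b).

By \eqref{eq:signs}, $U_y>2y>0$ in the upper half of $O$. Integrating downward from $\partial O$ gives $U<y^2$ in $O$, which proves (a). Integrating upward gives $U(x+\ii y)\ge qx^2-\Lambda/2$ near $(-w,w)$, so the sub-mean inequality holds on that interval. The two points $\pm w$ are removable, as $U$ is continuous. Hence $U$ is subharmonic on $\C$.

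Finally, (c) follows from the maximum principle on $O\setminus[-w,w]$, applied to $V-U-\delta(1-r/\ell)$. Here $r=\re v$ is a harmonic function of $\zeta=X(v)$. \hfill$\square$

\subsection{Proof of Lemma \ref{lem:beta}}

The series and \eqref{eq:F} show that $\Gamma(\ell)$ and $\Psi_\ell(r)$ are continuous. Also $\Gamma(\ell_0)=\gamma_c$, and $\Gamma(\ell)\to0$ as $\ell\to\infty$. The normalized function $U^\ell(\zeta)=U(\sqrt\Lambda\,\zeta)/\Lambda$ equals $qx^2-1/2$ on the interval $2qx^2\le\Gamma(\ell)$. By Lemma~\ref{lem:U}(c),
\begin{equation}\label{eq:compare}
\Gamma(\ell)\le\Gamma(\ell')\quad\Longrightarrow\quad U^{\ell'}\le U^\ell .
\end{equation}
If $\Gamma(\ell)=\Gamma(\ell')$, the two functions coincide. The set $\{U^\ell<y^2\}$, with the interval removed, is then conformal to annuli with radius ratios $e^\ell$ and $e^{\ell'}$, so $\ell=\ell'$. Thus $\Gamma$ is injective, and the first claim follows. We have
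\[
\min_r\Psi_\ell(r)=\min\{4qx^2-2U^\ell(x):x\ge\sqrt{\Gamma(\ell)/(2q)}\},
\]
so \eqref{eq:compare} also shows that $\beta$ is nondecreasing.

Lemma~\ref{lem:U}(b) gives $\Psi_\ell(0)=1+\Gamma(\ell)>2\Gamma(\ell)$. For $r>0$ we have $\Psi_\ell(r)>2\Gamma(\ell)$ as well, because $X(r)>w$ and $U\le0$ on $\R$. If $\ell>\ell_0$, then \eqref{eq:F} gives $\Psi_\ell'(0)=-2\Delta X''(0)/\Lambda<0$, so the minimum is below $\Psi_\ell(0)$. If $\ell=\ell_0$, then $\Delta=0$, $w=1$ and $F<2qX$ on $(0,\ell_0]$. Consequently,
\begin{equation}\label{eq:soft}
\text{for }\ell=\ell_0,\quad U(x)-qx^2+\Lambda/2\text{ vanishes at }x=1\text{ and decreases strictly on }[1,\infty).
\end{equation}
In this case the minimum is $1+\gamma_c$, so the two branches of \eqref{eq:beta} agree.

As $\ell\to\infty$, we have $t_j=O(e^{-2(j-1)\ell})$. Uniformly for $0\le r\le\ell$, it follows that
\[
X(r)^2=\tfrac14e^{2r}+O(1),\qquad F(r)X'(r)=\tfrac14(e^{2\ell}-e^{2r})+O(1),\qquad \Lambda\sim\tfrac12\ell e^{2\ell}.
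\]
Thus $4e^{-2\ell}\Lambda\Psi_\ell(\ell-s)=(1+4q)e^{-2s}+2s-1+o(1)$, whose minimum tends to $\log(1+4q)$. Since $\log(1/\Gamma(\ell))\sim2\ell$, the last claim follows. \hfill$\square$

\section{Proof of Proposition \ref{pro:upper}}\label{app:upper}

We use the following fact twice. Suppose that $H$ is entire on $\C^d$, that $|H(\bo)|\le Ce^{C\|\bo\|^2}$, and that $B$ is fixed. Then a Taylor polynomial of degree $O(L)$ approximates $H$ within $n^{-B}$ on $\|\bo\|\le B\sqrt L$. Indeed, Cauchy's estimate for $t\mapsto H(t\bo)$ on $|t|=2$ bounds the remainder after degree $N$ by $C2^{-N}n^{4CB^2}$.

\subsection{The function $u$ and the sampled band}

Let
\[
u=\sum_{|\bm j|\le CL}\Big(\sum_ma_mH_{\bm j}(\bc_m)\Big)H_{\bm j}.
\]
Cram\'er's bound $|H_{\bm j}(\bc)|\le Ce^{\|\bc\|^2/4}$ gives $\|u\|\le L^{O(1)}$. By (F1) and the Hermite generating function, $e^{\bo^T\bo/2}\hat u$ is a Taylor polynomial of $e^{\bo^T\bo/2}P$. We can therefore arrange that $|\hat u-P|\le n^{-B}$ on the real ball of radius $B\sqrt L$. Outside that ball, $|\hat u-P|\le\|u\|+C$. Taking $B$ large, we obtain
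\begin{equation}\label{eq:u}
\int_{\R^d}|\hat u-P|\,p\le n^{-4}.
\end{equation}

Define $W$ by $2qW^2=\log D-\sqrt L$. The superscripts ``in'' and ``out'' restrict $T$, $T_D$ and the integral for $f$ in \eqref{eq:f} to $\|\bo\|\le W$ and $\|\bo\|>W$, respectively. By \eqref{eq:u}, both $\|f-Tu\|$ and $\|f^\inn-T^\inn u\|$ are at most $n^{-4}$. Put
\[
S_\lambda=T^\inn+\lambda I,\qquad
\varrho_\lambda(\bo)=\sup_{g\ne0\text{ real}}\frac{|\hat g(\bo)|^2}{\langle g,S_\lambda g\rangle}.
\]
For real $g$ we have $\langle\phi_j,g\rangle=\sqrt2\re(e^{\ii b_j}\hat g(\bo_j))$. Hence $\|S_\lambda^{-1/2}\phi_j\|^2\le2\varrho_\lambda(\bo_j)$.

\begin{lemma}\label{lem:lev}
Fix $\nu\in[1,2]$ and let $\lambda=n^{-\nu}$.
\begin{enumerate}
\item[(a)] We have $\varrho_\lambda p\le L^{O(1)}$ on $\|\bo\|\le W$, and $T_D+\lambda\succeq S_\lambda/2$ w.h.p.
\item[(b)] If $\gamma\le\nu\gamma_c$ and $\Gamma(\ell)=\gamma/\nu$, then
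\[
Q_{1/n}(f^\out)\le n^{\nu-1-m_\nu+o(1)},\qquad m_\nu=\min_{0\le r\le\ell}\{\nu\Psi_\ell(r)+(\nu-1)r/\ell\}.
\]
\item[(c)] If $\gamma>\nu\gamma_c$, then w.h.p.
\[
\|S_\lambda^{-1/2}(T_D-T)S_\lambda^{-1/2}\|\le e^{-\sqrt L/4},\qquad \|S_\lambda^{-1/2}\xi\|^2\le L^{O(1)}/D .
\]
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Let $\langle g,S_\lambda g\rangle=\lambda$, so that $\|g\|\le1$. The entire function $H=\hat g\,e^{-q\bo^T\bo}$ satisfies $\int_\inn|H|^2\le C\lambda$. Approximate it within $\lambda$ on the ball by a polynomial $H_0$ of degree $N=O(L)$. The Markov inequality on a ball \cite{Kellogg} gives $\sup\|\nabla H_0\|\le CN^2W^{-1}\sup|H_0|$. So $|H_0|$ is at least half of its maximum on a subset of volume $L^{-O(1)}$. Hence $\sup_\inn|H|^2\le L^{O(1)}\lambda$, which is the first claim. By independence of the features,
\begin{equation}\label{eq:HS}
E\|S_\lambda^{-1/2}(T_D^\inn-T^\inn)S_\lambda^{-1/2}\|_{\rm HS}^2
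\le\frac4D\int_\inn\varrho_\lambda^2\,p\le\frac{L^{O(1)}e^{2qW^2}}D=L^{O(1)}e^{-\sqrt L}.
\end{equation}
The second claim follows, since $T_D\succeq T_D^\inn$.

(b) Put $s=W/w$, so that $s^2\Lambda=\nu L+o(L)$. Let $g$ be real with $\langle g,S_{1/n}g\rangle\le1/n$, and let $\bm e\in\R^d$ be a unit vector. The function
\[
V(\zeta)=s^{-2}\log|\hat g(s\zeta\bm e)|
\]
is subharmonic and at most $y^2$. Part (a), applied at $1/n$, gives $V\le U+\frac\Lambda2(1-1/\nu)+o(1)$ on $[-w,w]$. Lemma~\ref{lem:U}(c) then yields, uniformly in $g$ and $r$,
\[
|\hat g(\bo)|^2p(\bo)^2\le n^{-\nu\Psi_\ell(r)+(\nu-1)(1-r/\ell)+o(1)}\le n^{\nu-1-m_\nu+o(1)},\qquad\|\bo\|=sX(r).
\]
This covers the shell $W\le\|\bo\|\le sX(\ell)$, which has volume $L^{O(1)}$. Beyond the shell, $|\hat g|\le1$ and the mass of $p$ is $n^{-\nu\Psi_\ell(\ell)/2+o(1)}$. Therefore
\[
\langle f^\out,g\rangle^2\le C\Big(\int_\out|\hat g|\,p\Big)^2\le n^{\nu-1-m_\nu+o(1)}.
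\]
Now use (a) and the last form of \eqref{eq:Q}.

(c) Take $\ell=\ell_0$ and $s^2=\nu L/\Lambda$. Then $(W/s)^2\to\gamma/(\nu\gamma_c)>1=w$. For $\langle g,S_\lambda g\rangle=\lambda$, the argument of (b) gives $V\le U+o(1)$. Hence
\[
\varrho_\lambda(\bo)p(\bo)\le\exp\{2s^2(U(x)-qx^2+\Lambda/2)+o(L)\},\qquad\|\bo\|=sx .
\]
By \eqref{eq:soft}, $\int_\out\varrho_\lambda p\le n^{-c}$. After conjugation by $S_\lambda^{-1/2}$, both $T^\out$ and $T_D^\out$ thus have expected trace at most $2n^{-c}$. Together with \eqref{eq:HS}, this proves the first bound. For the second, write $\xi=(f-Tu)+(T-T_D)u$. The first term contributes at most $n^{\nu-8}$ to the squared norm, and
\begin{equation}\label{eq:MC}
E\|S_\lambda^{-1/2}(T-T_D)u\|^2\le\frac{4\|u\|^2}D\int_{\R^d}\varrho_\lambda p\le\frac{L^{O(1)}}D .
\end{equation}
Markov's inequality finishes the proof.
\end{proof}

\subsection{End of the proof}

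If $\gamma>\gamma_c$, parts (a) and (c) with $\nu=1$ give $Q_{1/n}(\xi)\le L^{O(1)}/(nD)$, as required.

If $\gamma\le\gamma_c$, write $\xi=f^\out+\xi'$, where
\[
\xi'=(f^\inn-T^\inn u)+(T^\inn-T_D^\inn)u-T_D^\out u .
\]
The first term has norm at most $n^{-4}$. The second is bounded as in \eqref{eq:MC}, with the integral restricted to the ball. The third equals $Z\bt$ with $\|\bt\|^2\le2\|u\|^2N_\out/D$, where $N_\out$ counts the frequencies outside the ball and has expectation $n^{o(1)}$. Hence
\begin{equation}\label{eq:xi}
Q_{1/n}(\xi')\le n^{-1-\gamma+o(1)} .
\end{equation}
Part (b) with $\nu=1$ gives $Q_{1/n}(f^\out)\le n^{-\beta(\gamma)+o(1)}$, and $\beta(\gamma)\le1+\gamma$. \hfill$\square$

\section{Proof of Proposition \ref{pro:lower}}\label{app:lower}

The arguments in Appendices~\ref{app:upper} and~\ref{app:lower} allow $n$ to be real. With $D$ unchanged, replacing $n$ by $n^{1+\epsilon}$ replaces $\gamma$ by $\gamma/(1+\epsilon)$ and can only decrease $\|\Pi f\|$. Since $\beta$ is continuous, it suffices to treat $\gamma<\gamma_c$ and $\gamma_c<\gamma<1$.

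\subsection{A test function}

The sign condition in the next lemma prevents cancellation. It is the reason that the lower bound holds for every nonzero expansion.

\begin{lemma}\label{lem:test}
Fix $\ell\ge\ell_0$ and $x_*>w$. For large $s$ there is a complex $g\in\cL$ such that $\overline P\hat g\ge0$ on $\R^d$ and
\[
\|g\|\le e^{o(s^2)},\qquad
\int_{\|\bo\|\le sw}|\hat g|^2p\le e^{-\Lambda s^2+o(s^2)},\qquad
\int_{\|\bo\|>sw}\overline P\hat g\,p\ge e^{s^2(U(x_*)-2qx_*^2)-o(s^2)} .
\]
\end{lemma}

\begin{proof}
We may take the centers $\bc_m$ distinct. The mean of $|P|^2$ over a cube tends to $\sum a_m^2>0$ as the side grows, uniformly in the position of the cube. So there is a real $\bo_*$ with $|P(\bo_*)|\ge c$ and $\zeta_*:=\|\bo_*\|=sx_*+O(1)$.

Let $\Phi(\zeta)=(1-1/s)s^2U(\zeta/s)$. The function $U-y^2$ is uniformly continuous. Hence the oscillation of $\Phi$ is $o(s^2)$ on the disc $|\zeta-\zeta_*|\le2$, and also, uniformly in $\zeta$, on the disc with center $\zeta$ and radius $1/(1+|\zeta|)$.

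We use H\"ormander's theorem \cite[Thm.~4.4.2]{Hormander}: if $\Phi$ is subharmonic on $\C$ and $\int|a|^2e^{-\Phi}<\infty$, then $\bar\partial v=a$ has a solution with $\int|v|^2e^{-\Phi}(1+|\zeta|^2)^{-2}\le\int|a|^2e^{-\Phi}$. Let $\chi$ be a translate of a fixed smooth cutoff, equal to one near $\zeta_*$ and supported in $|\zeta-\zeta_*|<1$. Apply the theorem to $a=\bar\partial\chi/(\zeta-\zeta_*)$, and set
\[
h_1=e^{\Phi(\zeta_*)/2}\big(\chi-(\zeta-\zeta_*)v\big).
\]
Then $h_1$ is entire. Since $v$ is holomorphic near $\zeta_*$, we have $h_1(\zeta_*)=e^{\Phi(\zeta_*)/2}$. Moreover, $\int|h_1|^2e^{-\Phi}(1+|\zeta|)^{-6}\le e^{o(s^2)}$. The sub-mean inequality on the small discs gives
\begin{equation}\label{eq:h1}
|h_1(\zeta)|^2\le(1+|\zeta|)^8e^{\Phi(\zeta)+o(s^2)} .
\end{equation}
By Cauchy's estimate for $h_1'$, it follows that $|h_1|\ge h_1(\zeta_*)/2$ on a disc of radius $e^{-o(s^2)}$ about $\zeta_*$.

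Write $\bo=\zeta\,\bo_*/\zeta_*+\bo_\perp$ with $\bo_*^T\bo_\perp=0$, and define the entire function
\[
h(\bo)=P(\bo)\,h_1(\zeta)\,\overline{h_1(\bar\zeta)}\,\exp\Big(-\frac{\zeta^2}{2s}-\frac{\bo_\perp^T\bo_\perp}2\Big).
\]
On $\R^d$ we have $\overline Ph\ge0$. On $\C^d$, \eqref{eq:h1} and the bounds $\Phi\le(1-1/s)y^2$ and $|P(\bo)|\le Ce^{C\|\bo\|}$ give
\[
|h(\bo)|^2e^{-2\|\im\bo\|^2}\le(1+|\zeta|)^{16}\exp\{-|\zeta|^2/s-\|\bo_\perp\|^2+C\|\bo\|+o(s^2)\}.
\]
The integral of the right side is $e^{o(s^2)}$. By (F1), $h=\hat g$ for some $g$ with $\|g\|\le e^{o(s^2)}$.

On the real ball $\|\bo\|\le sw$ we have $\Phi(\zeta)=q\zeta^2-\Lambda s^2/2+O(s)$, so \eqref{eq:h1} gives the second bound. For the third, integrate the nonnegative function $\overline Php$ over a ball of radius $e^{-o(s^2)}$ about $\bo_*$. This ball lies in $\|\bo\|>sw$ because $x_*>w$.
\end{proof}

\subsection{The case $\gamma<\gamma_c$}

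Fix $\nu\in(1,2]$, and let $\lambda=n^{-\nu}$ and $\Gamma(\ell)=\gamma/\nu$. By Lemma~\ref{lem:beta}, $r=0$ does not minimize $\Psi_\ell$. Hence any minimizer $r_*$ is positive, and
\begin{equation}\label{eq:gap}
m_\nu>\nu\beta(\gamma/\nu).
\end{equation}
Apply Lemma~\ref{lem:test} with $x_*=X(r_*)$ and $2qs^2w^2=\log D+\sqrt L$. Then $s^2\Lambda=\nu L+o(L)$. All $D$ frequencies lie in $\|\bo\|\le sw$ w.h.p., so Markov's inequality gives $\langle g,T_Dg\rangle\le n^{-\nu+o(1)}$. Since $W<sw$ and $\overline P\hat g\ge0$,
\[
|\langle f^\out,g\rangle|=\int_\out\overline P\hat g\,p\ge n^{-\nu\beta(\gamma/\nu)/2-o(1)} .
\]
By \eqref{eq:Q}, we conclude that $Q_\lambda(f^\out)\ge n^{-\nu\beta(\gamma/\nu)-o(1)}$.

For $t>1/n$ we have $\lambda/(t+\lambda)\le2\lambda/(t+1/n)$. The spectral theorem and Lemma~\ref{lem:lev}(b) therefore give
\[
Q_\lambda(f^\out)\le\|\Pi f^\out\|^2+2\lambda n\,Q_{1/n}(f^\out)\le\|\Pi f^\out\|^2+n^{-m_\nu+o(1)} .
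\]
The last term is negligible by \eqref{eq:gap}. Since $\nu$ can be arbitrarily close to one, $\|\Pi f^\out\|^2\ge n^{-\beta(\gamma)-o(1)}$.

Finally, $f=f^\out+\xi'+T_Du$. We have $\|\Pi T_Du\|\le\|u\|/n$, and \eqref{eq:xi} gives $\|\Pi\xi'\|^2\le2Q_{1/n}(\xi')\le n^{-1-\gamma+o(1)}$. Both terms are negligible, because $\beta(\gamma)<1+\gamma$.

\subsection{The case $\gamma_c<\gamma<1$}

Fix $\nu>1$ with $\nu\gamma_c<\gamma$ and $\nu+\gamma<2$, and let $\lambda=n^{-\nu}$. By (F2), $T$ has a real unit eigenfunction $g$ of index $(2m,0,\dots,0)$, with $m$ of order $L$, whose eigenvalue lies in $[c\lambda,\lambda]$. We show that $\langle g,\xi\rangle$ is large, and that almost all of it comes from $\Pi\xi$.

The Hermite function of degree $2m$ has modulus at least $cm^{-1/4}$ at zero, and its derivative is $O(\sqrt m)$. Hence $|\hat g|\ge\sqrt\lambda/L$ on $\|\bo\|\le L^{-2}$. The first nonzero homogeneous term of the Taylor series of $P$ shows that $|P|\ge L^{-O(1)}$ on a fixed fraction of this ball. The same holds for $\hat u$, which is within $n^{-B}$ of $P$ there. So, for some constant $C_1>0$,
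\[
\Pr\{|\hat g(\bo_j)\hat u(\bo_j)|\ge t\}\ge L^{-C_1},\qquad t=\sqrt\lambda\,L^{-C_1}.
\]
Now $D\langle g,T_Du\rangle=\sum_jY_j$, with i.i.d.\ terms
\[
Y_j=\langle\phi_j,g\rangle\langle\phi_j,u\rangle
=\re\big(\hat g(\bo_j)\overline{\hat u(\bo_j)}\big)+\re\big(e^{2\ii b_j}\hat g(\bo_j)\hat u(\bo_j)\big).
\]
Let $\mathcal C(Y,t)$ be the largest probability that $Y$ assigns to an interval of length $t$. Since $b_j$ is uniform, $\mathcal C(Y_j,t)\le1-L^{-C_1}/2$. The Kolmogorov--Rogozin inequality \cite[Ch.~III]{Petrov} states that, for $t'\ge t$,
\[
\mathcal C\Big(\sum_{j=1}^DY_j,\,t'\Big)\le\frac{Ct'}{t\sqrt{D(1-\mathcal C(Y_1,t))}} .
\]
With $t'=t\sqrt D\,L^{-C_1}$, the right side tends to zero. As $\langle g,f\rangle$ is nonrandom, we obtain
\begin{equation}\label{eq:anti}
|\langle g,\xi\rangle|=|\langle g,f\rangle-\langle g,T_Du\rangle|\ge L^{-O(1)}\sqrt{\lambda/D}\quad\text{w.h.p.}
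\end{equation}

Put $N=(T_D+1/n)^{-1/2}$. Since $(\tau+1/n)/\tau\le2$ for $\tau>1/n$,
\[
|\langle g,(I-\Pi)\xi\rangle|\le2\,\|NT_Dg\|\,\|N\xi\| .
\]
Lemma~\ref{lem:lev}(a) gives $N^2\preceq2S_\lambda^{-1}$ w.h.p. By part (c), $\|N\xi\|\le L^{O(1)}/\sqrt D$. By the same part and $\langle g,S_\lambda g\rangle\le2\lambda$,
\[
\|NT_Dg\|\le\|NTg\|+\|N(T_D-T)g\|\le\sqrt\lambda\,\big(n^{-(\nu-1)/2}+2e^{-\sqrt L/4}\big).
\]
The last factor is smaller than every negative power of $L$. So \eqref{eq:anti} implies
\[
\|\Pi\xi\|\ge|\langle g,\Pi\xi\rangle|\ge n^{-(\nu+\gamma)/2-o(1)} .
\]
This dominates $\|\Pi T_Du\|\le\|u\|/n$, because $\nu+\gamma<2$. Hence $\|\Pi f\|^2\ge n^{-\nu-\gamma-o(1)}$, and $\nu$ can be arbitrarily close to one. \hfill$\square$

\end{document}
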